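# A Continuum of Regret Exponents for Assisting a Cautious Demonstrator in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning aims to let a machine act for a person whose rewards it cannot see. Known single-demonstration guarantees for linear bandits rely on a demonstrator who already explores well. We study a demonstrator who may not explore at all, and an assistant who can override her but sees only the action she suggests in each round. She estimates rewards by least squares under unit Gaussian noise, and may mark an action down by up to $\kappa$ standard errors. We show that the minimax regret exponent is $\gamma(\kappa)=2/(3+2\lambda(\kappa))$, where $\lambda(\kappa)$ is the persistence exponent of Brownian motion below the curve $\kappa\sqrt t$. This exponent rises continuously from $1/2$, for greedy and optimistic demonstrators, toward $2/3$. Precisely, fix the dimension $d$ and bound the mean rewards and her optimism by $\log T$. An assistant who knows $\kappa$ and the horizon $T$, but not her decision rule, attains regret $T^{\gamma(\kappa)+o(1)}$ on every compact action set. No assistant improves this exponent on any finite action set spanning $\mathbb R^d$ with $d\ge2$. On these sets, no assistant can guarantee consistent estimation of the reward parameter itself.

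## 1 INTRODUCTION

A system that acts for a person needs to know what she values, and she can rarely write this down. Inverse reinforcement learning (IRL) infers it from her behavior [Ng and Russell, 2000]. Optimal behavior is consistent with many reward functions, but the behavior of a *learner* is more revealing. Guo et al. [2021] recovered the rewards of a multi-armed bandit from one run of a low-regret algorithm. Guha et al. [2024] extended this approach to linear bandits. They assume that the demonstrator runs Phased Elimination, that the optimal action and its reward are known, and that the action set is dense and smooth near the optimum. They identify the restrictions on the demonstrator and the action set as the main limitations of their work.

These results depend on the demonstrator doing the exploring. Yet a demonstrator who explores well has little need of help. One who is greedy, or who keeps her current choice until another proves significantly better, can settle on a poor action forever. Watching her says nothing about the actions she never tries.

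We therefore let the inverse learner supply the exploration, using the assistive protocol of Chan et al. [2019]. The demonstrator suggests an action, an *assistant* chooses the action actually played, and only the demonstrator sees the reward. How much does the assistant lose by seeing suggestions in place of rewards? Exploring uniformly and then following her advice gives regret of order $T^{2/3}$. With access to rewards, the order is $T^{1/2}$.

We show that every exponent in between occurs. Suppose the demonstrator marks an action down by at most $\kappa$ of its standard errors. The optimal exponent is

$$\gamma(\kappa)=\frac{2}{3+2\lambda(\kappa)},\tag{1}$$

where $\lambda(0)=1/2$ and, for $\kappa>0$, $\lambda(\kappa)$ is the unique solution in $(0,1/2)$ of

$$\int_0^\infty\big(1-e^{\kappa z-z^2/2}\big)\,z^{-1-2\lambda}\,dz=0.\tag{2}$$

Thus $\gamma(0)=1/2$ and $\gamma(\kappa)\to2/3$ as $\kappa\to\infty$. Numerically, $\gamma(1)\approx0.590$ and $\gamma(2)\approx0.646$.

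The formula arises because the demonstrator's silence about an action is evidence. An action that is better by $m^{-1/2}$ goes unmentioned through $m$ trials with probability about $m^{-\lambda(\kappa)}$. Abandoning it then costs $Tm^{-1/2-\lambda(\kappa)}$ in expectation. Trying a truly bad action $m$ times costs $m$. Balancing these costs gives (1).

The difficulty is to make this argument work for infinitely many correlated actions. The assistant does not know which action is being overlooked, and any overestimated action can hide it.

**Contributions.** Our results assume unit Gaussian noise and a demonstrator who uses least squares (Assumption 3.1). In this summary, mean rewards and her optimism are at most $\log T$.

- We give an assistant with regret $T^{\gamma(\kappa)+o(1)}$ on every compact action set in fixed dimension (Theorem 4.1). It knows $\kappa$ and $T$. It needs no smoothness or density of the action set, and no knowledge of the decision rule, the optimal action or the optimal reward.
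- We prove a matching lower bound on every finite action set spanning $\mathbb R^d$, $d\ge2$ (Theorem 5.1). It holds against a natural demonstrator who keeps a default action until a $z$-test rejects it. In particular, any fixed $\kappa>0$ rules out $\sqrt T$ regret.
- For $K\le T/4096$ independent arms, the minimax regret is $K^{1-\gamma(\kappa)}T^{\gamma(\kappa)}$ up to logarithmic factors (Theorem 4.2 and Corollary 5.1).
- On the finite sets above, we determine the exponents of the tradeoff between regret on an easy instance and worst-case regret. We also show that consistent reward estimation is impossible, even given the optimal action and its reward (Section 5).

**Outline of paper.** Section 2 reviews related work and Section 3 sets up the problem. Section 4 presents the assistant and its guarantees, Section 5 gives the lower bounds, and Section 6 discusses limitations. The remaining proofs are in the appendices.

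## 2 RELATED WORK

### 2.1 LEARNING FROM AND ASSISTING A LEARNER

Besides Guo et al. [2021] and Guha et al. [2024], recent work on passive observers includes Abdel Sadek et al. [2026] and Petriconi et al. [2026]. The former close by asking what an observer gains by being able to act.

Chan et al. [2019] introduced the protocol we use. They showed that a noisily greedy human can be assisted to sublinear regret on finitely many arms. Ananthakrishnan et al. [2026] design algorithms for both players of an assistance game, whereas we do not choose the demonstrator's rule.

The closest result is that of Maran et al. [2024]. Their learner sees the *full ranking* of the empirical means of finitely many independent arms. They obtain $\widetilde O(\sqrt T)$ regret for Gaussian rewards. They also show that logarithmic regret is impossible, and that instance-dependent and worst-case optimality are incompatible. The insight that the history of empirical comparisons can beat $T^{2/3}$ is theirs. Their model corresponds to $\kappa=0$. We observe one action per round, allow arbitrary linear structure and an unknown decision rule, and find the exponent for every $\kappa$.

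Demonstrators who choose an index within a confidence interval appear in Yao et al. [2022] and Banihashem et al. [2023]. The latter prove learning failures for unassisted agents of this kind. The former obtain nearly $\sqrt T$ regret using chosen pairwise comparisons, a dense action set and a parameter of unit norm.

### 2.2 LINEAR BANDITS AND BOUNDARY CROSSING

We use barycentric spanners [Awerbuch and Kleinberg, 2008], together with the self-normalized bound and determinant counting of Abbasi-Yadkori et al. [2011]. The exponent $\lambda(\kappa)$, and its study through mixtures of exponential martingales, are classical [Breiman, 1967, Shepp, 1967, Novikov, 1971]. We prove the uniform estimates that we need in Appendix A.

## 3 PROBLEM FORMULATION

### 3.1 PRELIMINARIES

The action set $\mathcal A\subset\mathbb R^d$ is compact and spans $\mathbb R^d$. Playing $a_t$ yields $x_t=\langle\theta^*,a_t\rangle+\eta_t$, where the $\eta_t$ are independent $\mathcal N(0,1)$ variables. We assume $|\langle\theta^*,a\rangle|\le B$ on $\mathcal A$ for some $B\ge1$, and $T\ge3$. Fix an optimal action $a^*$, and define the gaps and the expected regret by

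$$\Delta(a)=\langle\theta^*,a^*-a\rangle,\qquad R_T=\mathbb E\sum_{t=1}^T\Delta(a_t).$$

Let $V_t=\sum_{s<t}a_sa_s^\top$. When $V_t$ is invertible, the least-squares estimate is $\theta_t=V_t^{-1}\sum_{s<t}a_sx_s$, and the standard error of $a$ is $\|a\|_t=\|a\|_{V_t^{-1}}$.

### 3.2 THE DEMONSTRATOR

In round $t$, the demonstrator suggests $b_t\in\mathcal A$ based on past actions, past rewards and private randomness.

**Assumption 3.1 (Caution $\kappa$ and optimism $\alpha$).** There are constants $0\le\kappa\le\alpha$ such that, whenever $V_t$ is invertible,

$$\langle\theta_t,a-b_t\rangle\le\kappa\|a\|_t+\alpha\|b_t\|_t\qquad\text{for all }a\in\mathcal A.$$

Within this constraint she may behave adversarially. There are two main families of examples.

1. *Index rules.* She maximizes $\langle\theta_t,a\rangle+c_t(a)\|a\|_t$ for arbitrary multipliers $c_t(a)\in[-\kappa,\alpha]$. The greedy rule has $\kappa=0$, as does unregularized LinUCB with any multiplier in $[0,\alpha]$. Lower-confidence-bound rules have $\kappa>0$.
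2. *The status quo rule with default $b_0$ and threshold $\kappa$.* If $V_t$ is invertible and some $a$ satisfies $\langle\theta_t,a-b_0\rangle>\kappa\|a-b_0\|_t$, she suggests a greedy action. Otherwise she suggests $b_0$. By the triangle inequality, the assumption holds with $\alpha=\kappa$.

### 3.3 THE ASSISTANCE PROBLEM

The assistant knows $\mathcal A$ and $T$. It chooses $a_t$ from $b_1,\dots,b_t$ and its own random seed, and never sees a reward. Let $R_T^*(\mathcal A,\kappa)$ be the minimax regret when the worst case is taken over all parameters and demonstrators with $\alpha=B=\log T$.

We write $\lambda=\lambda(\kappa)$ and $\gamma=\gamma(\kappa)$. Lemma A.1 shows that these are well defined. The symbol $C_\kappa$ denotes a constant depending only on $\kappa$.

## 4 METHODOLOGY AND MAIN RESULT

Two obstacles stand between the argument in the introduction and a proof. First, under an adaptive design, the error in the estimate of $a^*$ is not a random walk. We address this by keeping the history equal to a whole number of copies of one list of actions.

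Second, a suggestion with a large standard error says little about $a^*$, because it may simply be overestimated. We address this by adding many copies of such a suggestion to the list. Each addition disrupts the random walk, so we make additions large enough that few can occur.

### 4.1 CONSTRUCTION OF THE ASSISTANT

A barycentric spanner is a set of $d$ actions such that every action is a linear combination of them with coefficients in $[-1,1]$. Every compact spanning set has one [Awerbuch and Kleinberg, 2008].

> **Algorithm 1: Replay and Promote**
>
> **Input:** integer budget $m\ge1$, exponent $\nu\in(0,1/2]$, ratio $\rho>1$.
>
> 1. Let the list $\mathcal L$ be a barycentric spanner. Play each entry once and set $r\leftarrow1$.
> 2. Repeat the following, stopping as soon as $T$ rounds have been played.
>    - **Inspect.** Read the current suggestion $b$. Set $W\leftarrow\sum_{a\in\mathcal L}aa^\top$ and $w\leftarrow\|b\|_{W^{-1}}$.
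>    - **Promote.** If $w>\rho r^{-\nu}$, add $k=\lceil\rho^2/w^2\rceil$ copies of $b$ to $\mathcal L$, and play $b$ for $kr$ rounds.
>    - **Replay.** Otherwise, if $r<m$, play each entry of $\mathcal L$ once and set $r\leftarrow r+1$.
>    - **Commit.** Otherwise, play $b$ in all remaining rounds.

At every inspection the history consists of $r$ copies of $\mathcal L$, so $V_t=rW$. A *phase* is a maximal sequence of consecutive inspections with the same list.

**Lemma 4.1.** *At every inspection, $\|a\|_{W^{-1}}\le\sqrt d$ for all $a\in\mathcal A$. The number of phases is at most $J=1+\lfloor d\log T/(2\log\rho)\rfloor$.*

This lemma is proved in Appendix B.

### 4.2 WHAT THE SUGGESTIONS REVEAL ABOUT THE OPTIMAL ACTION

Put $\beta=\sqrt{6d\log T}$ and $\Lambda=\alpha+\beta$. Call an inspection at round $t$ *good* if $|\langle\theta_t-\theta^*,a\rangle|\le\beta\|a\|_t$ for all $a\in\mathcal A$. For the analysis, define

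$$y=\|a^*\|_{W^{-1}},\qquad S_r=\frac{r\,\langle\theta_t-\theta^*,a^*\rangle}{y}\quad(\text{when }y>0).$$

**Lemma 4.2.** *With probability at least $1-1/T$, all inspections are good. At a good inspection,*

$$\Delta(b)\le\Lambda(y+w)/\sqrt r.\tag{3}$$

*If, in addition, the inspection leads to a replay, $y>0$ and $\nu\ge\lambda$, then*

$$S_r\le\kappa\sqrt r+(\Lambda\rho/y)\,r^{1/2-\lambda}.\tag{4}$$

This lemma is proved in Appendix B. Within a phase, $S_r$ is a Gaussian random walk. A long phase therefore requires the walk to remain below the boundary (4), which is unlikely unless $y$ is already small.

**Lemma 4.3 (Persistence).** *Let $1\le r_0\le m\le T$ be integers, let $h\ge0$, and let $\Lambda\ge2\sqrt{\log T}$. Let $(S_r)_{r\ge r_0}$ have independent $\mathcal N(0,1)$ increments and a fixed starting value with $|S_{r_0}|\le\Lambda\sqrt{r_0}$. Let $\tau$ be the first $r\ge r_0$ with $S_r>\kappa\sqrt r+hr^{1/2-\lambda}$. Then*

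$$\mathbb E\big[\min(\tau,m)^\lambda\big]\le C_\kappa\,(h+\Lambda r_0^\lambda)\log T.$$

This lemma is proved in Appendix A. Fix its constant $C_\kappa\ge1$ and put $D=C_\kappa\Lambda\log T$.

Let $\Phi_j$ be the value of $yr^\lambda$ at the last inspection of phase $j$. Set $\Phi_j=0$ if that phase does not occur, or if some inspection up to its end is not good. Set $\Phi_0=\sqrt d$.

**Lemma 4.4.** *If $\nu\ge\lambda$ and $m\le T$, then $\mathbb E\Phi_j\le D(\rho+\mathbb E\Phi_{j-1})$ for every $j\ge1$.*

This lemma is proved in Appendix B.

### 4.3 MAIN RESULT: REGRET BOUND

**Theorem 4.1.** *Suppose Assumption 3.1 holds. Run Algorithm 1 with $\rho=T^\varepsilon$ for some $\varepsilon>0$, with $\nu\in[\lambda,1/2]$, and with $m^{3/2+\nu}\le T$. Then*

$$R_T\le B\,T^\varepsilon\,(3D)^{3+d/(2\varepsilon)}\cdot T\,m^{-1/2-\lambda}.\tag{5}$$

*If every suboptimal action has gap at least $\Delta_0>0$, and $m>r_*:=4d\Lambda^2/\Delta_0^2$, then also*

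$$R_T\le2B\,(md+2mJr_*+1).\tag{6}$$

*In particular, fix $d$ and $\kappa$, and let $\alpha$ and $B$ be at most polylogarithmic in $T$. The choices $\nu=\lambda$, $m=\lfloor T^\gamma\rfloor$ and $\varepsilon=(\log T)^{-1/2}$ give $R_T\le T^{\gamma+o(1)}$, uniformly over action sets, parameters and demonstrators.*

The subpolynomial factor arises because promoting one action can shift the estimate of $a^*$. For independent arms this does not happen, and the loss is polylogarithmic.

**Theorem 4.2.** *Let $\mathcal A=\{e_1,\dots,e_K\}$ with $2\le K\le T$, and suppose Assumption 3.1 holds. Define $\Lambda$ and $D$ using $\beta=\sqrt{8\log T}$. With $\rho=2D$, $\nu=\lambda$ and $m=\lfloor(T/K)^\gamma\rfloor$, Algorithm 1 satisfies*

$$R_T\le C_\kappa B\Lambda^3(\log T)^4\,K^{1-\gamma}T^\gamma.$$

Both theorems are proved in Appendix B.

## 5 INFORMATION-THEORETIC LOWER BOUND

The lower bound applies even to an assistant who knows the demonstrator's rule exactly.

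**Theorem 5.1.** *Fix $\kappa\ge0$ and a finite set $\mathcal A$ spanning $\mathbb R^d$, $d\ge2$. Let $B=\log T$. There are $b_0\in\mathcal A$ and $c=c(\mathcal A,\kappa)>0$ such that, for all large $T$, some parameter $\theta^0$ has the following properties.*

1. *Its optimal action is $b_0$, and every other action has gap at least $1$.*
2. *Suppose an assistant has regret at most $M\in[1,T/16]$ at $\theta^0$ against the status quo rule with default $b_0$ and some threshold $\kappa'\ge0$. Then, against the same rule with threshold $\kappa$, there is a parameter at which*

$$R_T\ge c\,T\,M^{-1/2-\lambda}/\log T.\tag{7}$$

*The same conclusion holds for $\mathcal A=\{0,1\}$ with $B=1$.*

*For $\mathcal A=\{e_1,\dots,e_K\}$ and $2\le K\le M\le T/16$, one may replace $M$ by $M/K$ in (7). In that case $c$ and the required size of $T$ depend only on $\kappa$.*

Theorem 5.1 is proved in Appendix C.

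**Corollary 5.1.** *For every $\kappa\ge0$ and every finite $\mathcal A$ spanning $\mathbb R^d$ with $d\ge2$,*

$$\lim_{T\to\infty}\frac{\log R_T^*(\mathcal A,\kappa)}{\log T}=\frac{2}{3+2\lambda(\kappa)}.$$

*For $2\le K\le T/4096$ independent arms and large $T$, the minimax regret is $K^{1-\gamma}T^\gamma$ up to factors polylogarithmic in $T$.*

*Proof.* The upper bounds are Theorems 4.1 and 4.2. For the lower bounds, take $M=T^\gamma$ and $M=K^{1-\gamma}T^\gamma$ respectively. These are admissible because $1-\gamma>1/3$. Either the regret at $\theta^0$ exceeds $M$, or (7) applies. In the second case the regret is at least $cM/\log T$, since $1-\gamma(1/2+\lambda)=\gamma$. ∎

**The tradeoff and the cost of not knowing $\kappa$.** Fix $x\in(0,\gamma]$ and take $m=\lfloor T^x\rfloor$, $\nu=\lambda$ and $\varepsilon=(\log T)^{-1/2}$. By (6), Algorithm 1 has regret at most $T^{x+o(1)}$ at $\theta^0$. By (5), its worst-case regret is at most $T^{1-(1/2+\lambda)x+o(1)}$. By (7), no assistant improves either exponent without worsening the other.

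When $x\le1/2$ we may instead take $\nu=1/2$. One assistant then achieves the optimal tradeoff for all $\kappa$ simultaneously. Full adaptation to $\kappa$ is nevertheless impossible. An assistant with worst-case regret $T^{1/2+o(1)}$ at caution zero has exponent at least $3/4-\lambda/2$ at caution $\kappa$. This exceeds $\gamma$ whenever $\kappa>0$.

Finally, these guarantees cannot come from recovering $\theta^*$, even with the side information used by Guha et al. [2024].

**Proposition 5.1.** *Let $\mathcal A$ be finite and span $\mathbb R^d$, $d\ge2$. Let $B=\log T$ with $T$ large, and let the demonstrator follow the status quo rule of Theorem 5.1. There are two parameters with the same optimal action and optimal reward for which the following holds. Every estimate $\hat\theta$ produced by any assistant satisfies $\|\hat\theta-\theta^*\|_2/\|\theta^*\|_2\ge c(\mathcal A)>0$ with probability at least $1/3$ under one of them.*

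This proposition is proved in Appendix C.

## 6 DISCUSSION

In fixed dimension, the suggestions of a greedy or optimistic demonstrator support the same regret exponent as her rewards would. Caution has a polynomial cost, and on finite action sets (1) gives that cost exactly.

Several limitations remain.

- For fixed $\varepsilon$, the bound (5) is exponential in $d$. We do not know whether polynomial dependence is possible on general action sets.
- We prove no lower bound for curved action sets, where the exponent could be smaller.
- Except on $\{0,1\}$, our lower bound uses mean rewards as large as $\log T$.
- We do not treat non-Gaussian noise, regularized estimates or Thompson sampling.

## A PERSISTENCE ESTIMATES

For $\lambda\in(0,1/2)$, define

$$\varphi_\lambda(x)=\int_0^\infty\big(1-e^{zx-z^2/2}\big)z^{-1-2\lambda}\,dz,$$

and put $\varphi_{1/2}(x)=-x$.

**Lemma A.1.** *For each $\kappa>0$, equation (2) has a unique solution. The function $\lambda(\kappa)$ decreases continuously and strictly from $1/2$ to $0$ on $[0,\infty)$.*

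*The function $\varphi=\varphi_{\lambda(\kappa)}$ is smooth, concave and strictly decreasing, and $\varphi(\kappa)=0$. Moreover, $U(x,s)=s^\lambda\varphi(x/\sqrt s)$ satisfies $\partial_sU+\frac12\partial_x^2U=0$.*

*Proof.* The claims about $\varphi$ and $U$ are immediate for $\kappa=0$.

For $\lambda<1/2$, the integrand is $O(z^{-2\lambda})$ near zero and $O(z^{-1-2\lambda})$ at infinity. Differentiating under the integral shows that $\varphi_\lambda$ is smooth, concave and strictly decreasing. A change of variables gives

$$U(x,s)=\int_0^\infty\big(1-e^{zx-z^2s/2}\big)z^{-1-2\lambda}\,dz.$$

The integrand satisfies the differential equation, and hence so does $U$.

Fix $\kappa>0$. The function $f(z)=1-e^{\kappa z-z^2/2}$ is negative on $(0,2\kappa)$ and positive on $(2\kappa,\infty)$. Therefore

$$(2\kappa)^{2\lambda}\varphi_\lambda(\kappa)=\int_0^\infty f(z)\,(2\kappa/z)^{2\lambda}\,\frac{dz}{z}$$

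is continuous and strictly decreasing in $\lambda$. It tends to $+\infty$ as $\lambda\downarrow0$ and to $-\infty$ as $\lambda\uparrow1/2$. So the root exists and is unique.

Since $\varphi_\lambda$ is strictly decreasing, so is $\lambda(\kappa)$. Every $\lambda\in(0,1/2)$ is attained, because $\varphi_\lambda(0)>0$ and $\varphi_\lambda(x)\to-\infty$ as $x\to\infty$. Continuity and the two limits follow. ∎

By Itô's formula, $U(Z_s,s+s_0)$ is a local martingale for any Brownian motion $Z$, on any time interval where $s+s_0>0$.

### A.1 PROOF OF LEMMA 4.3

Interpolate the walk by a Brownian motion $(Z_s)_{s\ge r_0}$. Define

$$H=h+\Lambda r_0^\lambda,\qquad s_0=H^{1/\lambda}\ge r_0,\qquad\zeta=\inf\{s\ge r_0:Z_s>\kappa\sqrt s+Hs^{1/2-\lambda}\}.$$

Note that $|Z_{r_0}|\le Hr_0^{1/2-\lambda}\le\sqrt{s_0}$. We first show that

$$\mathbb P(\zeta\ge s)\le C_\kappa Hs^{-\lambda}\qquad(s\ge r_0).\tag{8}$$

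This is trivial for $s<2s_0$, because then $Hs^{-\lambda}\ge2^{-\lambda}$.

Let $Y_s=U(Z_s,s+s_0)$. For $s\le\zeta$,

$$\frac{Z_s}{\sqrt{s+s_0}}\le\kappa+H(s+s_0)^{-\lambda},\qquad H(s+s_0)^{-\lambda}\le1.$$

By concavity, $\varphi(\kappa+\delta)\ge-c_1\delta$ for $\delta\in[0,1]$, where $c_1=-\varphi(\kappa+1)$. Thus $Y_{s\wedge\zeta}+c_1H$ is a nonnegative local martingale, and hence a supermartingale. Its initial value is at most

$$(2s_0)^\lambda\varphi(-1)+c_1H\le C_\kappa H.$$

Let $F=\{Z_s\le-\sqrt{s+s_0}\}$. On $F$ we have $Y_s\ge s^\lambda\varphi(-1)>0$. Markov's inequality gives

$$\mathbb P(\{\zeta\ge s\}\cap F)\le C_\kappa Hs^{-\lambda}.$$

Harris's inequality [Harris, 1960] states that two decreasing events of independent random variables are nonnegatively correlated. Both $\{\zeta\ge s\}$ and $F$ are decreasing in the increments of $Z$. Applying the inequality on dyadic partitions of $[r_0,s]$ and passing to the limit gives

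$$\mathbb P(\{\zeta\ge s\}\cap F)\ge\mathbb P(\zeta\ge s)\,\mathbb P(F).$$

For $s\ge2s_0$, the increment $Z_s-Z_{r_0}$ has variance at least $s/2$, and $\sqrt{s+s_0}+\sqrt{s_0}\le3\sqrt{s/2}$. Hence $\mathbb P(F)\ge\mathbb P(\mathcal N(0,1)\le-3)$, which proves (8).

Integrating (8) yields

$$\mathbb E[\min(\zeta,m)^\lambda]=r_0^\lambda+\int_{r_0}^m\lambda s^{\lambda-1}\,\mathbb P(\zeta>s)\,ds\le C_\kappa H\log T.$$

It remains to return to the walk. Consider the event that $Z_s\le Z_r+\Lambda$ for all integers $r\in[r_0,m)$ and all $s\in[r,r+1]$. By the reflection principle, it fails with probability at most $me^{-\Lambda^2/2}\le1/T$. On this event, for $r<\min(\tau,m)$ and $s\in[r,r+1]$,

$$Z_s\le\kappa\sqrt r+hr^{1/2-\lambda}+\Lambda\le\kappa\sqrt s+Hs^{1/2-\lambda}.$$

So $\min(\tau,m)\le\min(\zeta,m)$. The failure event contributes at most $m^\lambda/T\le1\le H$ to the expectation. ∎

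### A.2 A LOWER ESTIMATE WITH DRIFT

**Lemma A.2.** *Let $Z$ be standard Brownian motion and let $\delta_n=(2n\log n)^{-1/2}$. There are $n_0\ge3$ and $c>0$, depending only on $\kappa$, such that for all real $n\ge n_0$,*

$$\mathbb P\big(Z_s+\delta_ns\le\kappa\sqrt s\text{ for all }s\in[1,n]\big)\ge c\,n^{-\lambda}/\sqrt{\log n}.$$

*Proof.* Let $\zeta=\inf\{s\ge1:Z_s\ge\kappa\sqrt s\}$. Concavity gives $0\le\varphi(x)\le|\varphi'(\kappa)|(\kappa-x)$ for $x\le\kappa$.

On $\{Z_1<\kappa\}$, the process $U(Z_{s\wedge\zeta},s\wedge\zeta)$, $s\in[1,n]$, is therefore dominated by a multiple of $1+\sup_{s\le n}|Z_s|$. So it is a martingale. It vanishes at $\zeta$, and hence

$$\mathbb E[U(Z_n,n);\,\zeta>n]=\mathbb E[\varphi(Z_1);\,Z_1<\kappa]=:c_2>0.$$

Put $L=\sqrt{2\log n}$. The event $\{Z_n<-L\sqrt n\}$ contributes at most $C_\kappa n^\lambda e^{-L^2/2}\le C_\kappa n^{-1/2}$ to the left side. This is at most $c_2/2$ for $n\ge n_0$. Outside that event, $U(Z_n,n)\le C_\kappa Ln^\lambda$. Therefore

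$$\mathbb P(\zeta>n,\ Z_n\ge-L\sqrt n)\ge c\,n^{-\lambda}/L.$$

On this last event, the density of Brownian motion with drift $\delta_n$ relative to standard Brownian motion is $\exp(\delta_nZ_n-\delta_n^2n/2)\ge e^{-3/2}$. ∎

## B ANALYSIS OF THE ASSISTANT

### B.1 PROOF OF LEMMA 4.1

Let $W_0$ be the sum of $aa^\top$ over the spanner. Then $\|a\|_{W_0^{-1}}^2$ is the sum of the squared spanner coefficients of $a$, which is at most $d$. The first claim follows from $W\succeq W_0$.

At an inspection, $|\mathcal L|\le T$. The arithmetic–geometric mean inequality gives

$$\frac{\det W}{\det W_0}\le\Big(\frac{\operatorname{tr}(W_0^{-1}W)}{d}\Big)^d\le T^d.$$

Each promotion multiplies $\det W$ by $1+kw^2\ge\rho^2$. So at most $J-1$ promotions precede any inspection. ∎

### B.2 PROOF OF LEMMA 4.2

We apply Theorem 1 of Abbasi-Yadkori et al. [2011] with the deterministic regularizer $W_0$. It states that, with probability at least $1-1/T$, for all $t$,

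$$\Big\|\sum_{s<t}a_s\eta_s\Big\|^2_{(V_t+W_0)^{-1}}\le2\log T+\log\frac{\det(V_t+W_0)}{\det W_0}.$$

For $t\le T$, the determinant ratio is at most $T^d$, as above. At an inspection, $V_t+W_0\preceq2V_t$. Hence $\|\theta_t-\theta^*\|_{V_t}^2\le2(d+2)\log T\le\beta^2$, and the Cauchy–Schwarz inequality shows that the inspection is good.

At a good inspection, Assumption 3.1 and $V_t=rW$ give

$$\Delta(b)+\langle\theta_t-\theta^*,a^*\rangle=\langle\theta_t,a^*-b\rangle+\langle\theta_t-\theta^*,b\rangle\le\frac{\kappa y+\Lambda w}{\sqrt r}.$$

For (3), use $\langle\theta_t-\theta^*,a^*\rangle\ge-\beta y/\sqrt r$ and $\kappa+\beta\le\Lambda$. For (4), use $\Delta(b)\ge0$ and $w\le\rho r^{-\nu}\le\rho r^{-\lambda}$, and multiply by $r/y$. ∎

### B.3 PROOF OF LEMMA 4.4

Condition on the history up to the first inspection of phase $j$, which occurs at a stopping time $t_0$. We may assume that the phase occurs, that all inspections so far are good, and that $y>0$. Otherwise $\Phi_j=0$.

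Let $r_0$ be the current counter, and write $\mathcal L=(\ell_1,\dots,\ell_q)$. A promotion leaves $r$ unchanged and cannot increase $y$. Together with Lemma 4.1 for $j=1$, this gives $yr_0^\lambda\le\Phi_{j-1}$. Since the inspection is good, $|S_{r_0}|\le\Lambda\sqrt{r_0}$.

Extend the noise sequence beyond round $T$, and define

$$\xi_i=\frac1y\sum_{p=1}^q\langle a^*,W^{-1}\ell_p\rangle\,\eta_{t_0+(i-1)q+p-1},\qquad i\ge1.$$

Conditionally on the history, these are independent centered Gaussian variables. Their variance is $a^{*\top}W^{-1}WW^{-1}a^*/y^2=1$.

At inspections, $\theta_t-\theta^*=(rW)^{-1}\sum_{s<t}a_s\eta_s$. So throughout the phase, $S_r$ agrees with the walk $S_{r_0}+\sum_{i\le r-r_0}\xi_i$.

Let $r_1$ be the counter at the last inspection of the phase. The inspections at $r_0,\dots,r_1-1$ led to replays. If they are all good, (4) shows that $r_1\le\min(\tau,m)$, where $\tau$ is defined as in Lemma 4.3 with $h=\Lambda\rho/y$. The conditional expectation of $\Phi_j$ is therefore at most

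$$y\,C_\kappa\big(\Lambda\rho/y+\Lambda r_0^\lambda\big)\log T=D\big(\rho+yr_0^\lambda\big).\tag{9}$$

Using $yr_0^\lambda\le\Phi_{j-1}$ and taking expectations completes the proof. ∎

### B.4 PROOF OF THEOREM 4.1

Gaps are at most $2B$. So the event that some inspection is not good contributes at most $2B$ to $R_T$. From now on, suppose that all inspections are good.

The actions played before committing are contained in $m$ copies of the final list. Therefore

$$\sum_{t\le T}\Delta(a_t)\le m\Big(2Bd+\sum_{\text{promotions}}k\,\Delta(b)\Big)+T\,\Delta(b_{\rm commit}),\tag{10}$$

where the last term is absent if the algorithm does not commit.

At a promotion, $k\le1+\rho^2/w^2$ and $\rho/w<r^\nu$. Using (3) and $\nu\le1/2$,

$$k\,\Delta(b)\le2B+\Lambda\frac{r^{2\nu}y+\rho r^\nu}{\sqrt r}\le2B+\Lambda\big(m^{\nu-\lambda}\,yr^\lambda+\rho\big).\tag{11}$$

At the commitment, $r=m$ and $w\le\rho m^{-\lambda}$. So (3) gives

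$$\Delta(b_{\rm commit})\le\Lambda\,(ym^\lambda+\rho)\,m^{-1/2-\lambda}.\tag{12}$$

Each promotion or commitment ends a distinct phase $j$, and there $yr^\lambda=\Phi_j$. The hypothesis on $m$ gives $m^{1+\nu-\lambda}\le Tm^{-1/2-\lambda}$. Combining (10)–(12),

$$R_T\le Tm^{-1/2-\lambda}\Big[2B(d+J+1)+\Lambda\sum_{j=1}^J(\mathbb E\Phi_j+\rho)\Big].$$

We have $D\ge\Lambda\ge\max(2,\sqrt d)$. Lemma 4.4 therefore gives $\mathbb E\Phi_j\le D^j(\sqrt d+2\rho)$. The bracket is at most $13B\rho D^{J+2}\le B\rho(3D)^{J+2}$. Since $J\le1+d/(2\varepsilon)$, this proves (5).

For (6), Lemma 4.1 and (3) give $\Delta(b)\le2\Lambda\sqrt{d/r}$. A suboptimal action can thus be suggested at an inspection only when $r\le r_*$. Its promotion has $k\le1+r^{2\nu}\le2r_*$, and any committed action is optimal. Substituting in (10) proves (6).

For the final claim, $D$ is polylogarithmic in $T$. The prefactor in (5) is then $\exp\big(O(d\sqrt{\log T}\log\log T)\big)=T^{o(1)}$. Also $m\ge T^\gamma/2$, so $Tm^{-1/2-\lambda}\le2T^\gamma$. ∎

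### B.5 PROOF OF THEOREM 4.2

Generate the noise of each arm from its own independent sequence. A union bound over arms and sample sizes shows that all inspections are good with probability at least $1-2KTe^{-\beta^2/2}\ge1-1/T$. Inequalities (3), (4) and (10)–(12) hold with the new value of $\Lambda$.

Group the inspections into *long phases*, separated only by promotions of $a^*$. Define $\Phi_j$ as before, using long phases.

In a long phase, the multiplicity $q$ of $a^*$ in $\mathcal L$ is constant, and $y=q^{-1/2}$. The variable $S_r$ equals $q^{-1/2}$ times the sum of the first $rq$ noise variables of $a^*$. It is therefore a standard Gaussian walk, whatever other arms are promoted. Each increase of $r$ follows an inspection that leads to a replay. So the proof of (9) applies unchanged.

Promoting an arm multiplies its multiplicity by at least $\rho^2$. In particular, promoting $a^*$ divides $y$ by at least $\rho$. Thus (9) gives

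$$\mathbb E\Phi_1\le D(\rho+1),\qquad\mathbb E\Phi_j\le D\big(\rho+\mathbb E\Phi_{j-1}/\rho\big)\quad(j\ge2).$$

Since $\rho=2D$, induction gives $\mathbb E\Phi_j\le2D\rho$.

Multiplicities are at most $T$ at inspections, and $\rho\ge4$. Hence there are at most $2\log T$ long phases and at most $2K\log T$ promotions.

When all inspections are good, each satisfies $yr^\lambda\le\sum_{j\ge1}\Phi_j$. This sum has expectation at most $4D\rho\log T\le C_\kappa\Lambda^2(\log T)^3$. Now (10)–(12), with $\nu=\lambda$, give

$$R_T\le C_\kappa B\Lambda^3(\log T)^4\big(Km+Tm^{-1/2-\lambda}\big).$$

For the chosen $m$, the last factor is at most $3K^{1-\gamma}T^\gamma$. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 PROOF OF THEOREM 5.1

We begin with a general finite action set. Constants may depend on $\mathcal A$ and $\kappa$, and $T$ is large.

**Geometry.** The polytope $\operatorname{conv}\mathcal A$ has an edge $[b_0,b_0+v]$ with $v\notin\operatorname{span}(b_0)$. Otherwise, the endpoints of every edge would be nonzero multiples of each other. The edge graph is connected, so $\mathcal A$ would lie on a line through the origin, contradicting $d\ge2$.

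Choose the following vectors.

- A vector $g$ with $\langle g,b_0\rangle=0$ and $\langle g,v\rangle=1$.
- A vector $\psi_0$ whose linear functional is maximized over the polytope exactly at $b_0$.
- A vector $\psi_1$ whose linear functional is maximized exactly on the edge. If the polytope is the edge itself, take $\psi_1=0$.

Normalize so that $|\langle\psi_i,a\rangle|\le1$ on $\mathcal A$. For a bounded $\delta>0$ chosen below, put

$$\theta^0=\tfrac B2\psi_0,\qquad\theta^1=\tfrac B2\psi_1+\delta g.$$

Both have mean rewards bounded by $B$. Under $\theta^0$, every action other than $b_0$ is worse than $b_0$ by at least $cB\ge1$. Under $\theta^1$, the same holds for every action off the edge, while $b_0+v$ is better than $b_0$ by $\delta$.

An invertible $V_t$ dominates $\sum aa^\top$ over some basis contained in $\mathcal A$. There are finitely many such bases. So there is $c_0>0$ with $\|a-b_0\|_t^2\le1/c_0$ for all $a\in\mathcal A$.

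**The plan.** Given the assistant's seed, let its *plan* be the sequence of actions it would play if every suggestion were $b_0$. Let $N$ count the entries of the plan other than $b_0$.

Let $Q$ be the event that the demonstrator's test never rejects $b_0$ when the plan is executed with the noise $(\eta_t)$. On $Q$, induction on $t$ shows that the actual run equals the plan.

Given the seed, the plan is deterministic. Along it, $\langle\theta_t-\theta^*,a-b_0\rangle$ is centered Gaussian with variance at most $1/c_0$. A union bound gives, for any nonnegative threshold,

$$\mathbb P\big(\text{an action worse than }b_0\text{ by at least }cB\text{ causes a rejection}\mid\text{seed}\big)\le|\mathcal A|\,T\,e^{-c_0c^2B^2/2}\le T^{-2}.\tag{13}$$

**The easy instance limits exploration.** Under $\theta^0$, (13) gives $\mathbb P(Q\mid\text{seed})\ge1/2$. Hence $M\ge\mathbb EN/2$. By Markov's inequality, the event $F=\{N\le8M\}$, which depends only on the seed, has probability at least $3/4$.

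On $F$, the plan plays $b_0$ at least $T/2$ times. Put $\pi_t=\|v\|_t^{-2}$ whenever $V_t$ is invertible. Since $\langle g,v\rangle=1$ and $\langle g,b_0\rangle=0$, the Cauchy–Schwarz inequality gives

$$c_0\le\pi_t\le g^\top V_tg\le CN.$$

Thus, on $F$, every $\pi_t$ lies in $[c_0,c_0n]$, where $n=C'M$ and $C'\ge n_0$ is a constant. Set $\delta=\delta_n/\sqrt{c_0}$.

**The better action can go unmentioned.** Fix a seed in $F$ and execute the plan under $\theta^1$. The variables $X_t=\langle\theta_t-\theta^1,v\rangle$ are centered and jointly Gaussian. For $s\le t$,

$$\operatorname{Cov}(X_s,X_t)=v^\top V_s^{-1}V_sV_t^{-1}v=1/\pi_t.$$

Hence $\operatorname{Cov}(\pi_sX_s,\pi_tX_t)=\pi_s$. So $(\pi_tX_t)_t$ has the law of $(\sqrt{c_0}\,Z_{\pi_t/c_0})_t$ for a standard Brownian motion $Z$.

Every action on the edge differs from $b_0$ by a nonnegative multiple of $v$. None of them causes a rejection at time $t$ if $X_t+\delta\le\kappa/\sqrt{\pi_t}$. With $s=\pi_t/c_0\in[1,n]$, this condition reads

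$$Z_s+\delta_ns\le\kappa\sqrt s.$$

Lemma A.2 and (13) now give

$$\mathbb P(Q\mid\text{seed})\ge\frac{c\,n^{-\lambda}}{\sqrt{\log n}}-T^{-2}\ge\frac{c\,n^{-\lambda}}{2\sqrt{\log n}},$$

where the last step uses $n\le C'T$.

On $F\cap Q$, the regret is at least $\delta T/2$. Therefore

$$R_T\ge c'\,T\,n^{-1/2-\lambda}/\log n,$$

which implies (7).

**The set $\{0,1\}$.** Take $b_0=0$, $v=g=c_0=1$, $\theta^0=-1$ and $\theta^1=\delta\le1$. No action lies off the edge. Under $\theta^0$, a rejection requires a positive sample mean. Its probability is at most

$$\sum_{i\ge1}\mathbb P\big(\mathcal N(0,1)>\sqrt i\big)\le\int_0^\infty\mathbb P\big(\mathcal N(0,1)>\sqrt x\big)\,dx=\tfrac12.$$

The rest of the proof is unchanged.

**Independent arms.** Take $b_0=e_1$, $c_0=1/2$ and $\theta^0=(0,-B,\dots,-B)$. Since $K\le T$, the bound (13) holds with absolute constants.

Let $N_i$ count the plays of $e_i$ in the plan. From $\mathbb EN\le2M$, some $i\ne1$ has $\mathbb EN_i\le4M/K$. The event

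$$F=\{N\le8M,\ N_i\le16M/K\}$$

has probability at least $1/2$.

Take $v=e_i-e_1$ and $g=e_i$, so that $\pi_t\le N_i$. Obtain $\theta^1$ from $\theta^0$ by replacing coordinate $i$ with $\delta$. The argument above applies with $n=C'M/K$, and its constants depend only on $\kappa$. ∎

### C.2 PROOF OF PROPOSITION 5.1

Take $\theta^0$ and $g$ from the general construction above. Put $\theta'=\theta^0+c_3Bg$ for a small constant $c_3=c_3(\mathcal A)>0$.

Both parameters have mean rewards bounded by $B$. Under both, $b_0$ is optimal and all other gaps are at least a constant times $B$. Their optimal rewards agree because $\langle g,b_0\rangle=0$.

By (13), under either parameter every suggestion equals $b_0$ with probability at least $1-T^{-2}$. On that event, $\hat\theta$ is a function of the seed alone, and this function is the same for both parameters. For one of the two parameters, its value is at distance at least $c_3B\|g\|_2/2$ with probability at least $1/2$.

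Both parameters have norm $O(B)$. So the relative error is at least $c(\mathcal A)$ with probability at least $1/2-T^{-2}\ge1/3$. ∎
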